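# A Short Proof of the Convergence Rate of a Robust Spline Estimator for Imaging Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* Long, Cao, Kepplinger and Wang estimate the mean of $n$ noisy images by an M-estimator built from penalized splines of degree $d$ and smoothness $r$ on a triangulation $\triangle$. Their main theorem bounds its $L_2$ error by $O_p(|\triangle|^{-1}n^{-1/2}+|\triangle|^{d+1})$. We give a short proof without empirical process theory. The loss is compared with a parabola separately at each pixel, and the only probabilistic calculation is the variance of a sum of independent variables. Under their assumptions, with pixels on a regular grid and $d\ge 3r+2$, the proof yields the sharper rate $O_p(n^{-1/2}+|\triangle|^{d+1})$. For other pairs $(d,r)$, it shows that their bound holds exactly when some spline lies that close to the mean. We also show that their companion normality theorem is false as stated, and we prove it for $d\ge3r+2$ with a corrected centering.

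*Key words and phrases:* Convexity; Functional data; M-estimation; Penalized splines; Rate of convergence; Triangulation.

## 1. Introduction

Medical images often contain outlying pixels, and the organs they show occupy irregular regions. Long, Cao, Kepplinger and Wang (in press; henceforth LCKW) address both difficulties by combining a robust convex loss with penalized splines over triangulations. Their main theorem gives the $L_2$ convergence rate of the resulting mean estimator, and a second theorem concerns its pointwise limiting distribution.

Several related estimators have been analyzed. For least squares over triangulations, Lai and Wang (2013) treated regression, and Wang et al. (2020) obtained the rate $n^{-1/2}$ for imaging data. For curves, Lima et al. (2019) studied B-spline M-estimators, and Kalogridis and Van Aelst (2023) showed that M-type smoothing splines attain the parametric rate on a dense grid. The closest recent analyses are Kalogridis (2025), for univariate penalized splines, and Kalogridis et al. (2026), for multivariate thin-plate splines. The former splits the objective into four terms, bounds each uniformly over a sphere or ball in the spline space, and handles the nonlinear remainder by an empirical process argument. The latter also relies on reproducing kernels and empirical processes. The proofs of LCKW are in a supplement that we have not seen, so our comparison of methods is with these papers.

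In this paper, we observe that no stochastic bound over the spline space is needed. All images share the same pixels, so the loss is an average of random functions of one real variable. One application of the Cauchy–Schwarz inequality traps each of these functions between two parabolas, up to a linear error with a slope of order $n^{-1/2}$. Averaging over pixels gives a bound for all small perturbations at once, whether or not they are splines. The rest of the argument is deterministic.

This approach gives three results, all for pixels on a regular grid. First, it proves the main theorem of LCKW without covering numbers, exponential inequalities or a spline basis, and for $d\ge3r+2$ it removes the factor $|\triangle|^{-1}$ from the rate. Second, it identifies exactly when their bound holds for other $(d,r)$, a point their statement leaves implicit. Third, with one further lemma, it gives asymptotic normality for $d\ge3r+2$ around an explicit deterministic center. An example shows that this center cannot in general be replaced by the true mean.

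Several ingredients are borrowed. Localizing a convex objective along a line segment is a device of Hjort and Pollard (1993) and van de Geer (2002). Writing a loss increment as an integral of the score is familiar from Knight (1998). Lemma 1 is a standard type of norm comparison (Huang, 2003; Lai and Wang, 2013), which we prove by the norming-set argument of Jetter et al. (1999). Lemma 3, used only for normality, is a version of known bounds for monotone processes (van der Vaart and Wellner, 1996, Section 2.11). Our contribution to the main theorem is the pixelwise reduction in Lemma 2.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. Complete proofs follow in the Supplementary Material, where Section S1 contains the whole proof of the main theorem.

## 2. Model and Estimation Method

Let $\Omega\subset\mathbb R^2$ be a fixed polygonal domain with Lipschitz boundary and area one. We observe

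$$Y_{ij}=\mu(z_j)+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N.$$

The error vectors $(e_{i1},\dots,e_{iN})$ are independent across $i$. They may have different distributions, and the dependence within an image is arbitrary.

The pixels $z_j$ are the points of a regular grid that lie in $\Omega$. We use only the following counting property. For $R\ge CN^{-1/2}$, a disc of radius $R$ contains at most $CNR^2$ pixels, and it contains at least $cNR^2$ if it lies in $\Omega$. Here and below, $c$ and $C$ are positive constants that do not depend on $n$ and may change between occurrences.

### 2.1. Splines over a Triangulation

Let $\triangle$ be a triangulation of $\Omega$ whose longest edge has length $|\triangle|$. For fixed integers $d$ and $r\ge0$, let $\mathbb S=\mathbb S_d^r(\triangle)$ consist of the $C^r$ functions that are polynomials of degree at most $d$ on each triangle. With subscripts denoting partial derivatives, put

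$$\mathcal E(f,g)=\sum_{\tau\in\triangle}\int_\tau (f_{11}g_{11}+2f_{12}g_{12}+f_{22}g_{22}),\qquad \mathcal E(g)=\mathcal E(g,g).$$

### 2.2. The Penalized M-Estimator

Given a loss $\rho$ with derivative $\psi$ and a penalty parameter $h>0$, the estimator $\widehat\mu$ is any measurable minimizer over $g\in\mathbb S$ of

$$\sum_{i=1}^n\sum_{j=1}^N\rho\{Y_{ij}-g(z_j)\}+\frac h2\,\mathcal E(g).$$

Set $\lambda=h/(nN)$, and define

$$\Psi_j(t)=\frac1n\sum_{i=1}^n\psi(e_{ij}+t),\qquad M(f)=\frac1N\sum_{j=1}^N\int_0^{f(z_j)}\Psi_j(x)\,dx .$$

Dividing the objective by $nN$ and subtracting a term free of $g$ shows that $\widehat\mu$ minimizes

$$Q(g)=M(\mu-g)+\frac\lambda2\,\mathcal E(g). \tag{2.1}$$

## 3. Asymptotic Properties

Let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the usual norms on $\Omega$. Write $\langle f,g\rangle_N=N^{-1}\sum_jf(z_j)g(z_j)$, with associated norm $\|\cdot\|_N$, and use the same notation for vectors indexed by pixels. Limits are taken as $n,N\to\infty$. The assumptions are those of LCKW, with constants uniform in $i$, $j$ and $n$.

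- **(A1)** Every triangle contains a disc of radius $c|\triangle|$.
- **(A2)** $\mu\in W^{d+1,\infty}(\Omega)$.
- **(A3)** $d\ge3$, $|\triangle|\to0$, $|\triangle|\gg\max(n^{-1/6},Nn^{-1/2})$, $N\gg\log n$, and $h=o(n^{1/2}N|\triangle|^3)$.
- **(A4)** $\rho$ is convex and even, $\rho(0)=0$, and $\psi$ is continuous and bounded.
- **(A5)** $\mathbb E\psi(e_{ij})=0$.
- **(A6)** For a function $\delta$ with $c\le\delta\le C$, we have $|\mathbb E\psi(e_{ij}+t)-\delta(z_j)t|\le Ct^2$ near $t=0$.
- **(A7)** $\mathbb E\{\psi(e_{ij}+t)-\psi(e_{ij})\}^2\le C|t|$ near $t=0$.
- **(A8)** The eigenvalues of $\mathbf K_i=[\mathbb E\psi(e_{ij})\psi(e_{ij'})]_{j,j'}$ are at least $c$.

Any rate also depends on how well $\mathbb S$ approximates $\mu$. Let

$$a_n=\min_{s\in\mathbb S}\|s-\mu\|_2 .$$

We quote one fact from approximation theory (Lai and Schumaker, 1998, Theorem 1.1). If $d\ge3r+2$ and (A1) and (A2) hold, there is an $s\in\mathbb S$ such that, on every triangle, the derivatives of $s-\mu$ of order $v\le d$ are bounded by $C|\triangle|^{d+1-v}$. In particular,

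$$\|s-\mu\|_\infty\le C|\triangle|^{d+1},\qquad \mathcal E(s)\le C. \tag{3.1}$$

**Theorem 1.** *(Consistency) Assume (A1)–(A7) and $N^{1/2}|\triangle|\to\infty$.*

*(a) If $d\ge3r+2$, then $\|\widehat\mu-\mu\|_2=O_p(n^{-1/2}+|\triangle|^{d+1})$.*

*(b) For any $r$, if $a_n=o(|\triangle|)$, then $\|\widehat\mu-\mu\|_2=O_p(n^{-1/2}+|\triangle|^{d+1}+a_n)$. Consequently, the bound of LCKW,*

$$\|\widehat\mu-\mu\|_2=O_p(|\triangle|^{-1}n^{-1/2}+|\triangle|^{d+1}), \tag{3.2}$$

*holds if and only if $a_n=O(|\triangle|^{-1}n^{-1/2}+|\triangle|^{d+1})$.*

**Remark 1.** Theorem 1 of LCKW states (3.2) without mentioning $r$, but some restriction is unavoidable. If $r\ge d$, then $\mathbb S$ contains only polynomials, and $a_n$ need not tend to zero. More generally, approximation order $d+1$ can fail when $d<3r+2$ (de Boor and Jia, 1993). Part (b) establishes (3.2) in every case in which it can be true.

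**Remark 2.** In part (a), the choice $|\triangle|\asymp n^{-1/(2d+2)}$ gives the rate $n^{-1/2}$. The proof of Theorem 1 uses only three parts of the growth conditions in (A3): $|\triangle|\to0$, $n^{1/2}|\triangle|\to\infty$, and the bound on $h$. The one exception is the final equivalence in (b), which also uses $|\triangle|\gg n^{-1/6}$. No upper bound on $N$ is needed.

To describe the limiting distribution, put $A(f,g)=\langle\delta f,g\rangle_N+\lambda\mathcal E(f,g)$. By Lemma 1 below, this is an inner product on $\mathbb S$ for large $n$. Define $\bar\mu\in\mathbb S$ and $k_z\in\mathbb S$ by

$$A(\bar\mu,g)=\langle\delta\mu,g\rangle_N,\qquad A(k_z,g)=g(z)\qquad\text{for all }g\in\mathbb S.$$

Thus $\bar\mu$ is the weighted penalized least squares fit to the noiseless image. With $\mathbf k_z=(k_z(z_1),\dots,k_z(z_N))^\top$, let

$$\Sigma_n(z)=(nN)^{-2}\sum_{i=1}^n\mathbf k_z^\top\mathbf K_i\mathbf k_z .$$

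This is the variance in Theorem 2 of LCKW. Indeed, their matrix $\mathbf L_{n,h}$ is $n$ times the Gram matrix of $A$, when their energy inner product is read as the bilinear form $\mathcal E$.

**Theorem 2.** *(Normality) Assume (A1)–(A8), $N^{1/2}|\triangle|\to\infty$ and $|\triangle|\ll n^{-1/(2d+4)}$. Assume also that $a_n=O(|\triangle|^{d+1})$, as holds when $d\ge3r+2$. Then, for each $z\in\Omega$,*

$$\Sigma_n(z)^{-1/2}\{\widehat\mu(z)-\bar\mu(z)\}\xrightarrow{d}N(0,1).$$

*The center $\bar\mu(z)$ can be replaced by $\mu(z)$ if and only if $\bar\mu(z)-\mu(z)=o\{\Sigma_n(z)^{1/2}\}$. It suffices that $d\ge3r+2$, $(nN)^{1/2}|\triangle|^{d+1}\to0$ and $h=o\{(nN)^{1/2}|\triangle|^2\}$.*

**Remark 3.** The last set of conditions is compatible with the other assumptions when $d\ge4$. For example, take $N\asymp|\triangle|^{-2.2}$, $n\asymp|\triangle|^{-7}$ and $h=1$. It is not compatible with them when $d=3$.

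LCKW assert the limit with center $\mu(z)$ and no further condition on the bias. That assertion is false.

**Proposition 1.** *There is a model with $d=5$ and $r=1$ that satisfies (A1)–(A8), $N^{1/2}|\triangle|\to\infty$ and $|\triangle|\ll n^{-1/(2d+4)}$, in which $\Sigma_n(z)^{-1/2}\{\widehat\mu(z)-\mu(z)\}$ is not bounded in probability for any $z$ in a set of area at least $1/2$.*

## 4. Conclusion and Discussion

On a common pixel grid, the convergence rate of the robust spline estimator follows from a one-dimensional variance calculation and convexity. The spline space enters only through a norm comparison and the choice of one approximant. This is why its dimension does not appear in the stochastic part of the rate.

The reduction depends on all images being observed at the same locations. It does not cover the subject-specific random designs of Kalogridis (2025) and Kalogridis et al. (2026). Proposition 1 shows that pointwise intervals for $\mu$ require an additional bias condition. We have not examined the bootstrap confidence corridors of LCKW.

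## Supplementary Material

Throughout, $\ell=|\triangle|$, $\delta_j=\delta(z_j)$, and $n$ is sufficiently large. By (A3), $\lambda=o(n^{-1/2}\ell^3)$.

### S1. Proof of Theorem 1

**Lemma 1.** *Under (A1) and $N^{1/2}\ell\to\infty$, every $g\in\mathbb S$ satisfies*

$$\|g\|_2+\ell\|g\|_\infty+\ell^2\mathcal E(g)^{1/2}\le C\|g\|_N .$$

*Proof.* Let $p$ be a polynomial of degree at most $d$, and let $m=\max_\tau|p|$ be attained at a point $x$ of the triangle $\tau$. Map $\tau$ affinely onto a fixed triangle. By (A1) and the equivalence of norms on polynomials, the derivatives of $p$ of order $v=1,2$ are bounded on $\tau$ by $C\ell^{-v}m$. Hence $|p|\ge m/2$ on $x+\kappa(\tau-x)$ for a small constant $\kappa>0$. This set contains an open disc of radius $c\ell$, which contains at least $cN\ell^2$ pixels.

Apply this to each piece of $g$, with $m_\tau=\max_\tau|g|$. Summing over triangles gives $\ell^2\sum_\tau m_\tau^2\le C\|g\|_N^2$. The left side dominates $\|g\|_2^2$, $\ell^2\|g\|_\infty^2$ and $c\ell^4\mathcal E(g)$. ∎

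By (A4) and (A6), $\rho(x)\to\infty$ as $|x|\to\infty$. Lemma 1 therefore shows that $Q$ has a minimizer.

**Lemma 2.** *Under (A4)–(A7), there are a constant $t_0>0$ and a random variable $\xi\ge0$ with $\mathbb E\xi^2\le C/n$ such that, for all $f$ with $\|f\|_\infty\le t_0$,*

$$c\|f\|_N^2-\xi\|f\|_N\le M(f)\le C\|f\|_N^2+\xi\|f\|_N .$$

*Proof.* Put $q_j(x)=\mathbb E\Psi_j(x)-\delta_jx$, and define $V_j$ by

$$\Psi_j(x)=\delta_jx+q_j(x)+\Psi_j(0)+V_j(x). \tag{S.1}$$

By (A5), both $\Psi_j(0)$ and $V_j(x)$ are averages of $n$ independent centered variables. Thus (A4), (A6) and (A7) give, for $|x|\le t_0$ and $t_0$ small,

$$|q_j(x)|\le Cx^2\le \tfrac12\delta_j|x|,\qquad \mathbb E\Psi_j(0)^2\le \frac Cn,\qquad \mathbb EV_j(x)^2\le \frac{C|x|}n .$$

Define

$$\xi_j=|\Psi_j(0)|+\left\{\int_{-t_0}^{t_0}\frac{V_j(x)^2}{|x|}\,dx\right\}^{1/2}.$$

By Fubini's theorem, $\mathbb E\xi_j^2\le C/n$. Now integrate (S.1) from $0$ to $t$, and apply the Cauchy–Schwarz inequality to $V_j(x)=|x|^{1/2}\cdot|x|^{-1/2}V_j(x)$. For all $|t|\le t_0$ simultaneously,

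$$\left|\int_0^t\Psi_j(x)\,dx-\tfrac12\delta_jt^2\right|\le\tfrac14\delta_jt^2+|t|\,\xi_j .$$

Set $t=f(z_j)$ and average over $j$. The lemma follows from the Cauchy–Schwarz inequality, with $\xi^2=N^{-1}\sum_j\xi_j^2$. ∎

*Proof of Theorem 1(a).* Let $\epsilon=n^{-1/2}+\ell^{d+1}$, so that $\epsilon=o(\ell)$. The spline $s$ in (3.1) satisfies

$$\|s-\mu\|_2+\|s-\mu\|_N+\ell\|s-\mu\|_\infty+\lambda\ell^{-2}\mathcal E(s)^{1/2}\le C\epsilon. \tag{S.2}$$

In particular, $\|s-\mu\|_\infty\le t_0/2$. Let $g=s+\theta(\widehat\mu-s)$, where $\theta$ is the largest number in $(0,1]$ for which $\|g-s\|_\infty\le t_0/2$. Convexity gives $Q(g)\le Q(s)$. By Lemma 1 and (S.2),

$$\frac\lambda2\{\mathcal E(s)-\mathcal E(g)\}\le\lambda\,\mathcal E(s)^{1/2}\mathcal E(g-s)^{1/2}\le C\epsilon\|g-s\|_N .$$

Write $x=\|g-\mu\|_N$. Lemma 2 applies to both $\mu-g$ and $\mu-s$, so the inequality $Q(g)\le Q(s)$ yields

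$$cx^2-\xi x\le C\epsilon^2+C\xi\epsilon+C\epsilon(x+\epsilon).$$

Hence $x\le C(\xi+\epsilon)$. Since $\xi=O_p(n^{-1/2})$, it follows that $\|g-s\|_N=O_p(\epsilon)$.

Lemma 1 now gives $\|g-s\|_\infty=O_p(\epsilon/\ell)=o_p(1)$. But $\theta<1$ forces $\|g-s\|_\infty=t_0/2$. Therefore $g=\widehat\mu$ with probability tending to one. By Lemma 1 and (S.2),

$$\|\widehat\mu-\mu\|_2+\|\widehat\mu-\mu\|_N+\ell\|\widehat\mu-\mu\|_\infty=O_p(\epsilon). \tag{S.3}$$

This proves part (a). ∎

*Proof of Theorem 1(b).* The preceding argument uses only (S.2) and $n^{-1/2}\le\epsilon=o(\ell)$. It therefore suffices to verify (S.2) for $\epsilon=n^{-1/2}+\ell^{d+1}+a_n$ and a spline $s$ attaining $a_n$.

Let $p_\tau$ be the Taylor polynomial of $\mu$ of degree $d$ at a point of $\tau$. On $\tau$, it is within $C\ell^{d+1}$ of $\mu$ and has bounded second derivatives. Put $m_\tau=\max_\tau|s-p_\tau|$. The disc found in the proof of Lemma 1 gives

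$$\ell^2\sum_\tau m_\tau^2\le C\sum_\tau\int_\tau(s-p_\tau)^2\le C\epsilon^2 .$$

Each triangle contains at most $CN\ell^2$ pixels, so $\|s-\mu\|_N+\ell\|s-\mu\|_\infty\le C\epsilon$. The derivative bound in the same proof gives $\mathcal E(s)^{1/2}\le C(1+\ell^{-2}\epsilon)$. Since $\lambda\ell^{-2}=o(n^{-1/2})$ and $\lambda\ell^{-4}=o(1)$, we obtain (S.2).

For the equivalence, necessity follows from $\|\widehat\mu-\mu\|_2\ge a_n$. Sufficiency follows from the bound just proved, because (A3) gives $\ell^{-1}n^{-1/2}+\ell^{d+1}=o(\ell)$. ∎

### S2. Proof of Theorem 2

**Lemma 3.** *Under (A4), (A5) and (A7), the variable $\eta_j(t)=\sup_{|x|\le t}|V_j(x)|$ satisfies $\mathbb E\eta_j(t)^2\le Ct/n$ for $0<t\le t_0$.*

*Proof.* We treat $0\le x\le t$, since negative $x$ is handled in the same way. The functions $f_i(x)=\psi(e_{ij}+x)-\psi(e_{ij})$ are continuous and nondecreasing, and they vanish at zero. Symmetrization with independent random signs $\sigma_i$ gives

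$$n^2\,\mathbb E\sup_xV_j(x)^2\le4\,\mathbb E\sup_x\Big|\sum_i\sigma_if_i(x)\Big|^2 .$$

Condition on the errors, and discard the indices with $f_i(t)=0$. Independently of the signs, draw independent variables $T_i$ with distribution functions $f_i/f_i(t)$ on $[0,t]$. By Jensen's inequality, the conditional expectation of the supremum on the right is at most

$$\mathbb E\sup_x\Big|\sum_i\sigma_if_i(t)\mathbb I(T_i\le x)\Big|^2 .$$

Given the $T_i$, these sums are partial sums of independent centered variables, taken in increasing order of $T_i$. Doob's inequality bounds the last display by $4\sum_if_i(t)^2$. Taking expectations and using (A7) completes the proof. ∎

*Proof of Theorem 2.* Put $\epsilon=n^{-1/2}+\ell^{d+1}$, so that (S.3) holds. The assumptions give $N\ll n^{1/2}\ell$ and $n^{1/2}\ell^{d+2}\to0$. Hence $N\ell^{d+1}\to0$ and $N\epsilon\to0$. Since $d\ge3$,

$$\frac{(nN)^{1/2}\epsilon^2}{\ell}\le\frac{2N^{1/2}}{n^{1/2}\ell}+2\,(n^{1/2}\ell^{d+2})(N\ell^{2d-2})^{1/2}\to0. \tag{S.4}$$

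*Step 1: linearization.* Let $w_j=\mu(z_j)-\widehat\mu(z_j)$ and $R_j=q_j(w_j)+V_j(w_j)$. Differentiate (2.1) at $\widehat\mu$, substitute (S.1), and subtract the equation defining $\bar\mu$. This gives

$$A(\widehat\mu-\bar\mu,g)=\langle\Psi(0)+R,g\rangle_N\qquad\text{for all }g\in\mathbb S. \tag{S.5}$$

*Step 2: the remainder satisfies $\|R\|_N=o_p\{(nN)^{-1/2}\}$.* By (S.3), $\max_j|w_j|\le t_0$ with probability tending to one. By (S.3) and (S.4),

$$\|q(w)\|_N=O_p(\epsilon^2/\ell)=o_p\{(nN)^{-1/2}\}.$$

It remains to bound $V(w)$. Lemma 3 with $t=t_0$ gives the preliminary estimate $\|V(w)\|_N=O_p(n^{-1/2})$. Taking $g=\widehat\mu-\bar\mu$ in (S.5) and using Lemma 1, we obtain

$$\|\widehat\mu-\bar\mu\|_N+\ell\|\widehat\mu-\bar\mu\|_\infty=O_p(n^{-1/2}).$$

Together with (S.3), this shows that the deterministic function $b=\mu-\bar\mu$ satisfies $\|b\|_N=O(\epsilon)=o(1/N)$.

Choose a deterministic $\gamma$ with $n^{-1/2}/\ell\ll\gamma\ll1/N$, and set $t_j=\min\{t_0,|b(z_j)|+\gamma\}$. With probability tending to one, $|w_j|\le t_j$ for all $j$. On that event, $\|V(w)\|_N^2\le N^{-1}\sum_j\eta_j(t_j)^2$. By Lemma 3, the right side has expectation at most $C(\|b\|_N+\gamma)/n=o\{(nN)^{-1}\}$, as required.

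*Step 3: the limit.* Taking $g=k_z$ in (S.5) gives

$$\widehat\mu(z)-\bar\mu(z)=\langle\Psi(0),k_z\rangle_N+\langle R,k_z\rangle_N .$$

The first term has variance $\Sigma_n(z)$. Using (A8), and the identity $A(k_z,1)=1$, we have

$$c\le\|k_z\|_N\le C\{nN\,\Sigma_n(z)\}^{1/2}. \tag{S.6}$$

The second term is therefore $o_p\{\Sigma_n(z)^{1/2}\}$, by Step 2. The first is a sum of $n$ independent centered variables, each bounded by

$$C\|k_z\|_N/n\le C(N/n)^{1/2}\Sigma_n(z)^{1/2}=o\{\Sigma_n(z)^{1/2}\}.$$

Lindeberg's theorem gives the normal limit. A deterministic shift preserves this limit if and only if it tends to zero, which proves the stated equivalence.

*Step 4: the sufficient condition.* For the spline $s$ in (3.1),

$$\bar\mu(z)-s(z)=\langle\delta(\mu-s),k_z\rangle_N-\lambda\mathcal E(s,k_z).$$

Lemma 1, (3.1) and (S.6) now yield

$$|\bar\mu(z)-\mu(z)|\le C(\ell^{d+1}+\lambda\ell^{-2})\|k_z\|_N\le C(nN)^{1/2}(\ell^{d+1}+\lambda\ell^{-2})\,\Sigma_n(z)^{1/2}.$$

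Under the stated conditions, this is $o\{\Sigma_n(z)^{1/2}\}$. ∎

### S3. Proof of Proposition 1

Take $\Omega=[0,1]^2$, $\mu(x,y)=x^6$, independent standard normal errors, the Huber score $\psi(t)=\max\{-1,\min(t,1)\}$, and $h=1$. Let $m=\lfloor n^{1/12}\rfloor$. Divide $\Omega$ into $m^2$ equal squares, and cut each along a diagonal to obtain $\triangle$. Place the pixels at the centers of an $m^2\times m^2$ array of equal squares. Then

$$\ell\asymp m^{-1},\qquad N=m^4,\qquad n\asymp m^{12}.$$

Assumptions (A1)–(A3) hold, as do $N^{1/2}\ell\to\infty$ and $\ell\ll n^{-1/14}$. The score is bounded, odd and Lipschitz. The function $t\mapsto\mathbb E\psi(e_{11}+t)$ is smooth, with positive slope at zero, and $\mathbf K_i=\mathbb E\psi(e_{11})^2\,\mathbf I$. Thus (A4)–(A8) also hold.

By Lemma 1,

$$c\|k_z\|_N^2\le A(k_z,k_z)=k_z(z)\le Cm\|k_z\|_N .$$

Consequently, uniformly in $z$,

$$\Sigma_n(z)^{1/2}\le C(nN)^{-1/2}\|k_z\|_N\le Cm^{-7}. \tag{S.7}$$

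This bound remains valid if any positive semidefinite matrix is used for the penalty term of $\mathbf L_{n,h}$.

On the other hand, the triangulation divides each horizontal line across $\Omega$ into at most $2m$ intervals. On each interval, $\mu-\widehat\mu$ is a monic polynomial of degree six in $x$. Its modulus is at least $\omega^6$ unless $x$ is within $\omega$ of the real part of one of its six roots. The exceptional part of the line therefore has length at most $24m\omega$. Taking $\omega=1/(48m)$ and applying Fubini's theorem gives

$$\int_\Omega P\big\{|\widehat\mu(z)-\mu(z)|\ge(48m)^{-6}\big\}\,dz\ge\frac12 .$$

By bounded convergence, the integrand fails to tend to zero on a set of area at least $1/2$. At every point of this set, (S.7) shows that $\Sigma_n(z)^{-1/2}\{\widehat\mu(z)-\mu(z)\}$ is not bounded in probability. ∎
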